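# Minimax density deconvolution from repeated measurements with unknown oscillating errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study density deconvolution from a fixed number $k\ge2$ of repeated measurements with an unknown symmetric error density. The characteristic function of the errors may vanish and change sign, but its maxima over unit intervals decay like $|u|^{-\alpha}$, $\alpha>1/2$. Under first moment bounds and regularity conditions on the errors, and for sufficiently generous class constants, the minimax mean integrated squared error over a Sobolev class of order $s>0$ is of order
$$n^{-2s/(2s+2\alpha+1)}+(\ell_n/n)^{s/(2\alpha)}.$$
Here $\ell_n=1$ if $k\ge3$ and $\alpha\le1$, and $\ell_n=\log n$ otherwise. For $s\le\alpha-1/2$, the risk bound known for two replicates and a positive characteristic function therefore survives sign changes only at a logarithmic price. Further replicates remove this price if and only if $\alpha\le1$.

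**MSC 2020 subject classifications:** Primary 62G07; secondary 62C20.

**Keywords and phrases:** Deconvolution, minimax lower bounds, Fourier-oscillating errors, replicate observations, synchronization.

**Contents**

1. Introduction
2. Statistical model, estimation procedure and risk bounds
3. Lower bounds and minimax rates
4. Illustrations
5. Concluding remarks
6. Proofs

## 1. Introduction

This paper determines what it costs not to know the sign of the error characteristic function in deconvolution from repeated measurements.

**Model.** For a fixed $k\ge2$, the data are
$$Y_{i,l}=X_i+\varepsilon_{i,l},\qquad i=1,\dots,n,\quad l=1,\dots,k.\tag{1}$$
All variables on the right are real-valued and independent. The $X_i$ have the density $f$, which is to be estimated. The errors have an unknown symmetric density $f_\varepsilon$ with characteristic function $g$.

For known errors, optimal rates are classical, see [12]. In model (1), differences of replicates identify $g^2$. If $g$ has no zeros, it is positive and can be estimated by a square root. This is the approach of [7] and [6], and of Kappus and Mabon [15], who prove oracle bounds without prescribing the decay of $g$. For polynomial decay of order $\alpha$ and Sobolev regularity $s$, Proposition 2.1 of [15] yields the rate
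$$n^{-2s/(2s+2\alpha+1)}+n^{-s/(2\alpha)}.\tag{2}$$
The second term comes from the estimation of $g$. Remark 1 of [15] points to the lack of published lower bounds for such a loss. A lower bound for the pointwise risk is announced in Section 3.3 of [7].

Positivity of $g$ excludes uniform errors and many other common laws. With known errors, zeros of $g$ are treated in [8] and [3], and Meister and Neumann [18] show that replicates make them harmless. With unknown errors, the rates in [16] and [5] do not need symmetry, but they need characteristic functions without zeros. Identification in the presence of zeros is studied in [19] and [11]. The closest work with rates is [4], which allows essentially arbitrary errors and light-tailed signals. The rates obtained there are logarithmic, and minimax for compactly supported signals. We are not aware of a polynomial minimax rate for a nonparametric class of unknown errors whose characteristic function changes sign.

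We obtain such a rate, up to constants, under Assumptions (A1)–(A4) below. It equals (2) if $k\ge3$ and $\alpha\le1$. In all other cases the second term becomes $(\log n/n)^{s/(2\alpha)}$. In particular, two and three replicates can have different minimax rates.

The following heuristic explains the dichotomy. The sign of $g$ has to be carried from the origin to a frequency $m$. Two replicates compare neighbouring frequencies, with information of order $nm^{-4\alpha}$ per comparison. A single mistake among $m$ comparisons reverses all later signs, so this information must exceed $\log m$. A third replicate also compares frequencies at distance $r$, with information $nm^{-4\alpha}r^{-2\alpha}$. The total information across a given frequency is then proportional to $\sum_r r^{1-2\alpha}$, which diverges exactly when $\alpha\le1$. This is the threshold for long-range order in the Ising chains of Dyson [10]. The value $\alpha=1$ of uniform errors corresponds to the borderline case of Fröhlich and Spencer [13].

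To make this rigorous, we compare model (1) from both sides with experiments that reveal randomly chosen products of signs. The comparisons draw on the information-percolation method of [20] and [1], and on the $\chi^2$ description of the less noisy order in [17]. Our sign estimator adapts the overlapping blocks which Duminil-Copin, Garban and Tassion [9] use for long-range percolation. For multiscale synchronization on grids we refer to [2]. For ordering in disordered long-range chains, including work of Okuyama and Ohzeki, see [22] and its references.

Section 2 gives the assumptions, the estimator and its risk. Section 3 contains the main theorem, and Section 4 some examples. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2. Statistical model, estimation procedure and risk bounds

### 2.1. Notations

We write $\varphi^*(u)=\int e^{\mathrm iux}\varphi(x)\,dx$, so that $g=f_\varepsilon^*$. The $\mathbb L^2(\mathbb R)$-norm is $\|\cdot\|$. We put $\langle u\rangle=1+|u|$ and $\operatorname{sign}0=1$. The function $f_m$ is defined by $f_m^*=f^*\mathbb 1_{[-m,m]}$. Positive constants $c,C$ may change from line to line, and depend only on $k$ and the parameters of the class below. Finally,
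$$\ell_n=\begin{cases}1&\text{if }k\ge3\text{ and }\alpha\le1,\\ \log n&\text{otherwise.}\end{cases}$$

### 2.2. Statistical model and estimators

Let $s>0$, $\alpha>1/2$ and $a,A,B>0$. We denote by $\mathcal P$ the class of pairs $(f,f_\varepsilon)$ satisfying:

**(A1)** $\int|f^*(u)|^2\langle u\rangle^{2s}\,du\le B$ and $\mathbb E|X|\le1/4$.

**(A2)** $f_\varepsilon$ is symmetric, $f_\varepsilon(x)\le A\langle x\rangle^{-2}$ and $\mathbb E|\varepsilon|\le1/4$.

**(A3)** $|g(u)|+|g'(u)|\le A\langle u\rangle^{-\alpha}$ for all $u$.

**(A4)** $\max_{u\le t\le u+1}|g(t)|\ge a\langle u\rangle^{-\alpha}$ for all $u\ge0$.

Assumption (A4) replaces the usual pointwise lower bound. The zeros of $g$ are unknown and need not be periodic or isolated. By rescaling, one may use windows of any length $\delta$ in (A4), with first absolute moments at most $1/(4\delta)$. The moment bounds serve to guarantee
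$$\operatorname{Re}f^*\ge1/2\ \text{ on }[-2,2],\qquad g\ge3/4\ \text{ on }[-1,1].\tag{3}$$

Let $H=\lceil2A/a\rceil$ and $I_j=\{j+i/H:0\le i<H\}$ for integers $j\ge0$. By (A3) and (A4),
$$\max_{t\in I_j}|g(t)|\ge G_j:=\tfrac a2\langle j\rangle^{-\alpha}.\tag{4}$$
Instead of estimating $1/g$ pointwise, we estimate weights which invert $g$ on each $I_j$.

**Proposition 2.1.** *There are constants $C_0,C$ with the following property. For large $n$ and every integer $j\ge0$ with $n\langle j\rangle^{-4\alpha}\ge C_0\ell_n$, there are real statistics $(\hat w_t)_{t\in I_j}$ such that, uniformly over $\mathcal P$,*
$$\mathbb E\hat w_t^2\le C\langle j\rangle^{2\alpha},\qquad \mathbb E\Big(\sum_{t\in I_j}\hat w_tg(t)-1\Big)^2\le\frac{C\langle j\rangle^{4\alpha}}n.\tag{5}$$

The weights are constructed in Section 6.2. We compute them from one half of the individuals. From the other half, we compute the empirical version $\hat\psi$ of
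$$\psi(u,v)=\mathbb Ee^{\mathrm i(uY_{1,1}+vY_{1,2})}=f^*(u+v)g(u)g(v).$$
For $|v|\le1$, put $\tilde g(v)=(\operatorname{Re}\hat\psi(v,-v)\vee\frac12)^{1/2}$. As in [18], we avoid the zeros of $g$ by splitting the frequency between two replicates:
$$\hat f^*(u)=\sum_{t\in I_j}\hat w_t\,\frac{\hat\psi(t,u-t)}{\tilde g(u-t)},\qquad j\le u<j+1.$$
We extend $\hat f^*$ to negative $u$ by conjugation and set $\hat f_m(x)=\frac1{2\pi}\int_{-m}^me^{-\mathrm iux}\hat f^*(u)\,du$.

### 2.3. Upper risk bounds

**Proposition 2.2.** *Under (A1)–(A4), for large $n$ and all integers $1\le m\le c(n/\ell_n)^{1/(4\alpha)}$,*
$$\mathbb E\|f-\hat f_m\|^2\le\|f-f_m\|^2+\frac Cn\int_{-m}^m\langle u\rangle^{2\alpha}du+\frac Cn\int_{-m}^m|f^*(u)|^2\langle u\rangle^{4\alpha}du.\tag{6}$$

**Remark 1.** Bound (6) has the form of Proposition 2.1(ii) in [15], with $g$ replaced by its envelope. The unknown signs enter only through the restriction on $m$. The next section shows that the order of this restriction cannot be improved.

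## 3. Lower bounds and minimax rates

Let $\mathcal R_n=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|f-\hat f\|^2$, where the infimum is over all estimators in model (1). Put
$$\varrho_n=n^{-2s/(2s+2\alpha+1)}+(\ell_n/n)^{s/(2\alpha)}.$$

**Theorem 3.1.** *Fix $k\ge2$, $s>0$ and $\alpha>1/2$.*

*(i) For all large $n$, $\mathcal R_n\le C\varrho_n$.*

*(ii) Suppose that $a$ is small enough and $A,B$ are large enough, depending on $k,s,\alpha$. Then $\mathcal R_n\ge c\varrho_n$ for all large $n$. This remains true if both densities are required to be symmetric and supported in $[-4,4]$.*

**Remark 2.** If $f_\varepsilon$ is given to the statistician, the minimax rate over the class in (ii) is $n^{-2s/(2s+2\alpha+1)}$. Indeed, exact weights remove the last term of (6), and our lower bound of this order uses a single error density. Hence the known-error rate is attainable if and only if $s>\alpha-1/2$, or else $s=\alpha-1/2$, $k\ge3$ and $\alpha\le1$.

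**Remark 3.** Let $k=2$ and $s\le\alpha-1/2$. By (ii), no estimator extends the rate (2) of [15] to $\mathcal P$. The logarithm is not a price of adaptation. The proof shows that it is incurred even when $f$ is known to be one of two given densities.

## 4. Illustrations

After a change of scale and for suitable $a,A$, Assumptions (A2)–(A4) cover the following errors:

- ▷ Uniform errors, $g(u)=\sin(bu)/(bu)$, with $\alpha=1$.
- ▷ Laplace and Epanechnikov errors, with $\alpha=2$.
- ▷ The sum of a uniform and an independent Laplace error, with $\alpha=3$.

Only the Laplace law has a positive characteristic function. The table lists minimax rates for some of the classes $\mathcal P$. They are worst-case rates over the class, not rates at these particular laws.

| $(\alpha,s)$ | known errors | unknown, $k=2$ | unknown, $k\ge3$ |
|---|---|---|---|
| $(1,1/4)$ | $n^{-1/7}$ | $(\log n/n)^{1/8}$ | $n^{-1/8}$ |
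| $(1,1/2)$ | $n^{-1/4}$ | $(\log n/n)^{1/4}$ | $n^{-1/4}$ |
| $(2,1)$ | $n^{-2/7}$ | $(\log n/n)^{1/4}$ | $(\log n/n)^{1/4}$ |
| $(2,2)$ | $n^{-4/9}$ | $n^{-4/9}$ | $n^{-4/9}$ |

## 5. Concluding remarks

The usual assumption that $g$ has no zeros both permits division by $g$ and selects a square root of $g^2$. Under (A1)–(A4), replicates make the first role unnecessary, and Theorem 3.1 gives the exact rate when the second is lost as well.

Our lower bound uses errors whose characteristic function changes sign. It does not decide whether (2) is optimal over the smaller class with $g>0$. Our estimator uses the class parameters and serves to prove that the lower bound is sharp. We claim neither adaptivity nor computational efficiency for it.

## 6. Proofs

### 6.1. Preliminaries

A *vote* is a difference $V=N^+-N^-$ of independent Poisson variables, and $\Lambda=\mathbb E(N^++N^-)$ is its *intensity*. Signed sums of independent votes are votes. Since $\mathbb Ee^{x(V-\mathbb EV)}\le e^{\Lambda x^2}$ for $|x|\le1$,
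$$\mathbb P(|V-\mathbb EV|\ge\rho\Lambda)\le2e^{-\rho^2\Lambda/4},\qquad0<\rho\le1.\tag{7}$$

Let $\mathcal E$ be a finite set of points $e\in(H^{-1}\mathbb N_0)^3$. If $k=2$, we require $e_3=0$ and omit the third replicate. With $Y$ the observation vector of one individual, put
$$\xi_e(y)=\cos(e_1y_1-e_2y_2-e_3y_3),\qquad b_e=2A^3\prod_{i=1}^3\langle\lfloor e_i\rfloor\rangle^{-\alpha},$$
$$\mu_e=\mathbb E\xi_e(Y)=\operatorname{Re}f^*(e_1-e_2-e_3)\,g(e_1)g(e_2)g(e_3).$$
Then $|\mu_e|\le b_e/2$. The empirical versions of the $\mu_e$ are dependent. The next lemma lets us work with independent data instead.

**Lemma 6.1.** *There is $c_0>0$, not depending on $\mathcal E$, with the following property. Let $0<\lambda_e\le c_0nb_e^2$, and let $V_e$, $e\in\mathcal E$, be independent votes with intensities $\lambda_e$ and means $\lambda_e\mu_e/b_e$. For every bounded vector-valued statistic $T$ of these votes, there is a statistic $\tilde T$ in model (1) such that*
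$$\mathbb E\,\Phi(\tilde T)^2\le2\,\mathbb E\,\Phi(T)^2$$
*for all pairs in $\mathcal P$ and all real affine functions $\Phi$.*

*Proof.* By (A2), $\varepsilon$ modulo $2\pi H$ has a bounded density. Conditioning on $X$ and applying Parseval's identity on the torus gives
$$\mathbb E\Big(\sum_ex_e\xi_e(Y)\Big)^2\le C\sum_ex_e^2\quad\text{for all real }(x_e).\tag{8}$$
Put $\pi_e=2\lambda_e/n$. As $\alpha>1/2$, we have $\sum b_e^2\le C$, so $\sum\pi_e\le1$ for small $c_0$. Let $Z$ take the value $(e,\pm)$ with probability $\pi_e(1\pm\mu_e/b_e)/2$, and the value $\emptyset$ otherwise. For a function $h$ of $Z$, write $h(e,\pm)=\bar h_e\pm h'_e$ and define
$$\mathcal Kh(y)=\Big(1-\sum_e\pi_e\Big)h(\emptyset)+\sum_e\pi_e\big(\bar h_e+h_e'\xi_e(y)/b_e\big).$$
The linear map $\mathcal K$ does not depend on the unknown densities, preserves constants and satisfies $\mathbb E\mathcal Kh(Y)=\mathbb Eh(Z)$. By (8), for small $c_0$,
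$$\operatorname{Var}\mathcal Kh(Y)\le C\sum_e\frac{\pi_e^2h_e'^2}{b_e^2}\le\frac34\sum_e\pi_eh_e'^2\le\operatorname{Var}h(Z).$$
The last step follows by conditioning on $e$. Thus $\mathcal K$ is a contraction between the two $\mathbb L^2$-spaces, and so is $\mathcal K^{\otimes n}$.

The votes can be generated by counting the values of $N$ independent copies of $Z$, where $N$ is an independent Poisson variable with mean $n/2$. Put $T'=\mathbb E[T\mid Z_1,\dots,Z_n,\ N\le n]$. This is a known function of $Z_1,\dots,Z_n$. Since $\mathbb P(N\le n)\ge1/2$, Jensen's inequality gives $\mathbb E\Phi(T')^2\le2\mathbb E\Phi(T)^2$. Take $\tilde T=\mathcal K^{\otimes n}T'$, and note that $\Phi(\tilde T)=\mathcal K^{\otimes n}\Phi(T')$. □

### 6.2. Proof of the upper bounds

**Proof of Proposition 2.1.** Write $\beta_i=n\langle i\rangle^{-4\alpha}$, and fix $j$ with $\beta_j\ge C_0\ell_n$. By Lemma 6.1, it suffices to obtain (5) from votes. We use the following points, with all indices at most $2j$:

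- the points $(t,t,0)$ with $t\in I_i$, and the points of $I_i\times I_{i-1}\times\{0\}$, with $\lambda_e=c_0nb_e^2\asymp\beta_i$;
- if $k\ge3$ and $\alpha\le1$, also the points of $I_{i'}\times I_i\times I_{i'-i}$ for $i<i'$, with $\lambda_e=\beta/(i'-i)^2$, where $\beta=c\beta_j$.

The last intensities are admissible for small $c$ because $\alpha\le1$. By increasing $C_0$, we can make $\beta$ exceed any given constant.

*Step 1: moduli.* For $e=(t,t,0)$, the variable $\hat\mu_t=b_eV_e/\lambda_e$ has mean $g(t)^2$ and variance $1/(c_0n)$. Let $t_i$ maximize $\hat\mu_t$ over $I_i$, and set
$$\hat g_i=(\hat\mu_{t_i}\vee G_i^2)^{1/2},\qquad\Delta_i=\max_{t\in I_i}|\hat\mu_t-g(t)^2|,\qquad\sigma_i=\operatorname{sign}g(t_i).$$
By (4), $\hat\mu_{t_i}\ge G_i^2-\Delta_i$. Hence $|\hat g_i^2-g(t_i)^2|\le2\Delta_i$, and
$$\mathbb E\big(|g(t_j)|/\hat g_j-1\big)^2\le4G_j^{-4}\,\mathbb E\Delta_j^2\le C/\beta_j.$$
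Call $i$ *strong* if $|g(t_i)|\ge G_i/2$. By (7), this fails with probability at most $Ce^{-c\beta_i}$.

It remains to construct a sign $\hat\sigma_j$ with
$$\mathbb P(\hat\sigma_j\ne\sigma_j)\le C/\beta_j.\tag{9}$$
Indeed, since $|g(t_j)|/\hat g_j\le C$, the weights $\mathbb 1\{t=t_j\}\hat\sigma_j/\hat g_j$ then satisfy (5).

*Step 2: neighbouring signs.* By (3), $\sigma_0=1$. If $i-1$ and $i$ are strong and $e=(t_i,t_{i-1},0)$, then (3) also gives $\sigma_{i-1}\sigma_i\mu_e/b_e\ge c$. We estimate $\sigma_i$ by multiplying the signs of these successive votes. By (7), with probability at least $1-C\langle i\rangle e^{-c\beta_i}$, all indices up to $i$ are strong and all their signs are correctly estimated.

The exceptional probability is at most $C/n$ if $\beta_i\ge C_1\log n$, for a large constant $C_1$. Let $j_1$ be the largest such $i$. We have proved (9) for $j\le j_1$, which settles the case $\ell_n=\log n$.

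*Step 3: blocks.* Now let $k\ge3$, $\alpha\le1$ and $j>j_1$, so that $\beta_j<C_1\log n$. Put $R=\lfloor j_1/2\rfloor$. We analyse a procedure which uses the true $\sigma_0,\dots,\sigma_{2R}$. We condition on $t_0,\dots,t_R$ and assume that $0,\dots,R$ are strong. By Step 2, these simplifications cost at most $C/n$ in probability.

For $R<i<i'\le2j$ with lag $r=i'-i\le R$, let $V_{ii'}=\sigma_rV_{(t_{i'},t_i,t_r)}$. Given all the $t_i$, these are independent votes with intensity $\beta r^{-2}$ and mean $\sigma_i\sigma_{i'}\rho_{ii'}\beta r^{-2}$. Since $|t_{i'}-t_i-t_r|\le2$, (3) gives $0\le\rho_{ii'}\le1/2$. If $i$ and $i'$ are strong, then $\rho_{ii'}\ge\rho$ for a constant $\rho\in(0,1/2]$.

Define
$$D_l=2^l\lceil\beta\rceil,\quad K_l=D_l^2,\quad L_0=1,\quad L_{l+1}=K_lL_l,\quad\gamma_l=3\sum_{l'<l}D_{l'}^{-1}\le6/\beta.$$
Let $l^*$ be the largest $l$ with $L_l\le R$. An *$l$-segment* is an integer interval $(R+xL_l,R+(x+1)L_l]$, $x\in\mathbb N_0$. An *$l$-block* is a union of two consecutive $l$-segments within $(R,2j]$.

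We shall assign a vector of signs to each block. Relative to $\tau\in\{\pm1\}$, an index $i$ is *faulty* if it is not strong or if its entry differs from $\tau\sigma_i$. An $l$-block is *good*, with orientation $\tau$, if each of its two segments has at most $\gamma_lL_l$ faulty indices.

The $0$-block $\{i,i+1\}$ receives the vector $(1,\operatorname{sign}V_{i,i+1})$. For $l<l^*$, consider an $(l+1)$-block and drop the subscript $l$. It consists of $2K$ segments of level $l$. Its sub-block $x$ is the union of segments $x$ and $x+1$. The vector is obtained in two stages.

- *Gluing.* From left to right, multiply the vector of each sub-block by $\pm1$ so that it agrees with its predecessor on at least half of their overlap. Copy the entries $\tilde\sigma_i$ of segment $x$ from sub-block $x\wedge(2K-1)$.
- *Repair.* For $D<x\le2K-D$, let $W_x=\sum\tilde\sigma_i\tilde\sigma_{i'}V_{ii'}$, where $i$ runs over segments $x-D,\dots,x-1$ and $i'$ over segments $x+1,\dots,x+D$. If some $W_x$ is negative, reverse all entries to the right of the first such segment $x$.

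Since $\gamma_l<1/4$, gluing gives consecutive good sub-blocks the same orientation.

*Step 4: probability of a good block.* The lags in $W_x$ lie in $(L_l,L_{l+1}]$, whereas $\tilde\sigma$ uses only lags up to $L_l$. So $W_x$ is a vote, conditionally on all the $t_i$ and on the votes with lag at most $L_l$.

Between two segments whose numbers differ by $z\ge2$, the lags lie in $[zL/2,3zL/2]$. The intensities therefore vary by a factor of at most $9$, and their sum lies between $\frac49\beta z^{-2}$ and $4\beta z^{-2}$. Consequently, $W_x$ has intensity $\Lambda\ge c\beta\log D$, and any one segment contributes at most $4\beta$.

Say that $W_x$ *fails* if it deviates from its conditional mean by at least $\rho\Lambda/2$. By (7), for large $\beta$, the probability that some $W_x$ fails is at most $4KD^{-c\beta}\le K^{-4}$.

Suppose that no $W_x$ fails and that all sub-blocks are good, except possibly $x_0$ and $x_0+1$. We claim that the block is good. After gluing, the segments before $x_0$ have a common orientation $\tau_-$, and those after $x_0+2$ have a common orientation $\tau_+$. If one of these sets is empty, take $\tau_-=\tau_+$.

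Consider the pairs in $W_x$ which involve a faulty index or one of the three remaining segments. Their share of the intensity is at most $18\gamma_l+12\beta/\Lambda\le\rho/4$, for large $\beta$. Hence $W_x>0$ if all other pairs join equal orientations, and $W_x<0$ if they all join opposite ones.

If $\tau_-=\tau_+$, no reversal occurs. If $\tau_-\ne\tau_+$, a reversal can occur only at an $x$ with $|x-x_0|\le D+2$, and one does occur if $D<x_0\le2K-D$. In every case, all but at most $2D+5\le3D$ segments end with a common orientation. Each half of the block thus has at most $\gamma_lKL+3DL=\gamma_{l+1}L_{l+1}$ faulty indices. This proves the claim.

Let $p_l$ be the largest probability that an $l$-block is not good. Disjoint blocks are independent under our conditioning on $t_0,\dots,t_R$, so the claim gives
$$p_{l+1}\le2K_l^2p_l^2+K_l^{-4}.$$
For large $\beta$, we have $p_0\le Ce^{-c\beta}\le K_0^{-3}$ and $3K_l^{-4}\le K_{l+1}^{-3}$. By induction, $p_l\le K_l^{-3}$ for all $l\le l^*$.

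*Step 5: the sign at $j$.* Glue the $l^*$-blocks, from the first one up to the one whose first segment contains $j$. Choose the overall sign by majority agreement with $\sigma$ on the first segment, which lies in $(R,2R]$. Let $\hat\sigma_j$ be the resulting entry at $j$.

This entry is copied along a deterministic nested sequence of blocks $\mathcal B_0\subset\dots\subset\mathcal B_{l^*}$. Suppose that all the glued $l^*$-blocks are good and that, in every $\mathcal B_{l+1}$, all sub-blocks are good and no $W_x$ fails. Then no reversal occurs along the sequence. As $\gamma_0=0$, it follows that $\hat\sigma_j=\sigma_j$. Therefore
$$\mathbb P(\hat\sigma_j\ne\sigma_j)\le\frac Cn+\frac{2j}{L_{l^*}}K_{l^*}^{-3}+3\sum_{l\ge0}K_l^{-2}.$$
The sum is at most $C/\beta_j$. Moreover, $j/L_{l^*}\le K_{l^*}j/R\le CK_{l^*}\sqrt{\log n}$. From $R<K_{l^*}^{l^*+1}$ and $l^*+1\le\log K_{l^*}$, we get $K_{l^*}\ge e^{\sqrt{\log R}}\ge\log n$ for large $n$. The middle term is thus at most $C/\log n\le C/\beta_j$. This proves (9). □

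**Proof of Proposition 2.2 and Theorem 3.1(i).** Let $j\le u<j+1$ and $t\in I_j$. By (3),
$$\mathbb E\Big|\frac{\hat\psi(t,u-t)}{\tilde g(u-t)}-f^*(u)g(t)\Big|^2\le\frac Cn.$$
The two half samples are independent, so (5) yields
$$\mathbb E|\hat f^*(u)-f^*(u)|^2\le\frac Cn\big(\langle u\rangle^{2\alpha}+|f^*(u)|^2\langle u\rangle^{4\alpha}\big).$$
Plancherel's identity gives (6). By (A1) and $m^{4\alpha}\le Cn$, the right side of (6) is at most $C(m^{-2s}+m^{2\alpha+1}/n)$. Choose an admissible $m$ of order $n^{1/(2s+2\alpha+1)}\wedge(n/\ell_n)^{1/(4\alpha)}$. □

### 6.3. A technical auxiliary result

The lower bound rests on the solvability of a random system of parity equations. Let $m$ be a large odd integer, $p=4\alpha+3$ and $v(j)=\langle j\rangle^{-2\alpha}$. From now on, $\beta=nm^{-4\alpha}$.

A *tuple* is an element $e=(\nu,j_1,\dots,j_k)$ of $\{-1,0,1\}\times\mathbb Z^k$. Its *entries* are the $j_i$, and its *residual* is $r=\sum j_i-\nu m$. We make $n$ independent draws. Each gives the tuple $e$ with probability $\pi_e$, and nothing with the remaining probability. We assume
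$$\pi_e\le Cm^{-2s|\nu|}\langle r\rangle^{-p}\prod_{i=1}^kv(j_i).\tag{10}$$
A function $\theta:\mathbb Z\to\{\pm1\}$ *satisfies* $e$ if $\prod_i\theta(j_i)=(-1)^\nu$, and *violates* it otherwise. Fix $J\in\mathbb N$. The draws are *solvable* if some even $\theta$, equal to $1$ on $[-J,J]$, satisfies all of them.

**Proposition 6.2.** *There is $c>0$ such that, for large $m$, the draws are solvable with probability at least $3/4$ in each of the following cases:*

*(i) $\beta\le c\log m$, and $k=2$ or $\alpha>1$;*

*(ii) $\beta\le c$.*

*Proof.* The *rate* of a set of tuples is the expected number of draws in it. The tuples with $|r|>m/\log^2m$ have rate $o(1)$, and we disregard them. We shall use the elementary bound
$$\sum_jv(j)v(x-j)\le Cv(x).\tag{11}$$
For an integer $0\le t\le m/4$, let $\theta_t$ be the even sign function with $\theta_t(0)=1$ which changes sign exactly at the *walls* $\pm((i+\frac12)m+t)$, $i\in\mathbb N_0$. Note that $\theta_0(j+m)=-\theta_0(j)$.

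**(i)** Put $d=|r|+\sum_{i\ge3}|j_i|$. Under the finite measure with weights $\langle r\rangle^{-p}\prod_{i\ge3}v(j_i)$, the variable $d$ has a finite moment of order $1+\kappa$ for some $\kappa\in(0,1]$. This is where we need $k=2$ or $\alpha>1$. Let
$$R=\lceil m^{s\wedge(1/2)}\rceil,\qquad N=\lceil R^{\kappa/3}\rceil,\qquad\bar t=3NR=o(m).$$
We show that some $\theta_t$ with $t\in\{3R,6R,\dots,\bar t\}$ is a solution.

Order the entries by decreasing modulus, which affects rate bounds by a factor of at most $k!$. A tuple violated by $\theta_t$ has $|j_2|\ge m/(8k)$. Otherwise $\theta_t(j_i)=1$ for $i\ge2$, and $|j_1-\nu m|<m/4$ gives $\theta_t(j_1)=(-1)^\nu$.

Fix $\nu,r,j_3,\dots,j_k$. Then $j_1$ determines $j_2$, and $|j_1+j_2-\nu m|\le d$. Suppose first that $d<m/8$. If $\nu=0$, a violation forces $j_1$ to lie within $d$ of a wall of $\theta_t$. If $\nu\ne0$, it forces $j_1$ to lie within $d+\bar t$ of a wall of $\theta_0$. Summing over the walls, we obtain
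$$\sum_{j_1:\ e\text{ violated}}v(j_1)v(j_2)\le Cm^{-4\alpha}(d+|\nu|\bar t).\tag{12}$$
If $d\ge m/8$, the sum is at most $Cm^{1-4\alpha}$, so (12) holds again.

Let $\mathcal E_t$ be the set of tuples violated by $\theta_t$ with $\nu=0$ and $d\le R$. By (12), all other violations, summed over the $N$ values of $t$, have rate at most
$$C\beta N(R^{-\kappa}+m^{-2s}\bar t)\le C\beta\big(R^{-2\kappa/3}+R^{2\kappa/3-1}\big)=o(1).$$
The sets $\mathcal E_t$ are disjoint, since the largest entry lies within $R$ of a wall of $\theta_t$. Each has rate at most $C\beta$. For small $c$, it is therefore missed by all draws with probability at least $e^{-2C\beta}\ge N^{-1/2}$. These $N$ events are pairwise negatively correlated, because $(1-x-y)^n\le(1-x)^n(1-y)^n$. By Chebyshev's inequality, one of them occurs with probability at least $1-N^{-1/2}$. This proves (i).

**(ii)** Fix an integer $N_0>1/(2\alpha-1)$, and put $\gamma=k^{-N_0-1}/12$ and $R=m/\log^2m$. Let $|j|_m$ be the distance from $j$ to $m\mathbb Z$. We identify the entries $j$ and $-j$.

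A *site* is a positive integer with $|j|_m>\gamma m$. We shall modify $\theta_0$ at sites only. A tuple *joins* two sites, possibly equal, if they occur in two different positions. It is *wide* if at least three entries exceed $R$ in modulus, and *narrow* otherwise.

For a site $j$, put $\lambda_j=\beta(m/j)^{2\alpha}$. Then $\lambda_j\le C\beta$, and the sum of the $\lambda_j$ over all sites is at most $C\beta m$. With $\zeta=m^{2\alpha}R^{1-4\alpha}$, we have the following bounds.

| Tuples | Rate at most |
|---|---|
| containing $j$ | $C\lambda_j$ |
| wide, containing $j$ | $C\lambda_j\zeta$ |
| wide, joining $j$ and $j'$ | $C\lambda_jR^{-2\alpha}$ |
| narrow, violated by $\theta_0$, joining $j$ and $j'$ | $C\lambda_j\,v(m/2-\lvert j\rvert_m)$ |

The first bound follows from (10), (11) and $|j\pm\nu m|>\gamma m$. For the next two, one large entry is determined by $r$ and the other entries, and contributes at most $R^{-2\alpha}$. In the second bound, the summation over a further large entry contributes $CR^{1-2\alpha}$. For the last bound, let $j_1=\pm j$, $j_2=\pm j'$ and $y=j_1+j_2-\nu m$. A violation means $\theta_0(j_1)\ne\theta_0(j_1-y)$, so $|y|\ge m/2-|j|_m$. By (11), the summation over the remaining entries contributes $Cv(y)$.

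A *path* is a sequence of distinct sites, successively joined by distinct draws. Its length is the number of draws. A *cycle* is a path, possibly of length zero, together with a further draw joining its ends. By independence, the expected number of such configurations is bounded by the sum of the products of the rates.

Take $\beta$ so small that, for every $j$, the rates of joining $j$ and $j'$ sum over $j'$ to at most $C\lambda_j\le1/2$. Then the expected number of paths of length $L\ge1$ is at most $Cm2^{-L}$. The expected number of paths with at least $N_0$ wide draws is at most
$$Cm\sum_L\binom L{N_0}2^{-L}\zeta^{N_0}=o(1).$$
The expected number of cycles through a draw which is wide or violated by $\theta_0$ is at most
$$C\sum_{j\text{ site}}\lambda_j\big(R^{-2\alpha}+v(m/2-|j|_m)\big)\le C\beta.$$
For small $c$ and large $m$, the following thus hold with probability at least $3/4$, together with $|r|\le R$ for all draws:

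(a) every path is shorter than $2\log m$;

(b) no path contains $N_0$ wide draws;

(c) no cycle contains a draw which is wide or violated by $\theta_0$.

We construct a solution on this event. A *cluster* is a class of sites connected by narrow draws. The two largest entries of a narrow draw have values of $|\cdot|_m$ which differ by at most $kR$. By (a), $|\cdot|_m$ varies by at most $\gamma m$ on each cluster. By (c), a wide draw has at most one entry in each cluster, and the incidence graph of clusters and wide draws is a forest.

Give the label $0$ to each cluster containing a site with $|j|_m\le2\gamma m$. Inductively, give the label $l+1$ to an unlabelled cluster if it meets a wide draw whose other sites all have labels at most $l$. The entries of a draw sum to $r$ modulo $m$. Induction therefore gives $|j|_m\le3k^l\gamma m$ on clusters with label $l$.

A draw producing a label $l+1\ge2$ meets a cluster with label exactly $l$. Hence a label $N_0+1$ would give a path with $N_0$ wide draws, contradicting (b). So $|j|_m\le m/(4k)$ on all labelled clusters.

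Set $\theta=\theta_0$ outside the unlabelled clusters. Consider a draw which meets no unlabelled cluster, and write $j_i=z_im+x_i$ with $|x_i|\le m/(4k)$. Since $|\sum x_i-r|<m$, we have $\sum z_i=\nu$, and the draw is satisfied.

A narrow draw which meets an unlabelled cluster joins two of its sites, because $|j|_m>2\gamma m$ there. By (c), those violated by $\theta_0$ are bridges of the cluster. Starting from $\theta_0$, reverse the signs on one side of each such bridge. Now all narrow draws are satisfied, and this remains so if an entire unlabelled cluster is reversed.

Finally, by the labelling rule, a wide draw which meets one unlabelled cluster meets at least two. Root each tree of their incidence forest at a cluster, and proceed away from the root. Every wide draw has a child cluster, which can be reversed if necessary to satisfy it. This gives a solution. □

### 6.4. Proof of the lower bounds

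*Step 1: the densities.* Let $\omega_0$ be smooth, even, positive on $(-4,4)$ and zero elsewhere. Put
$$\omega=\omega_0\Big(2\pi\sum_{l\in\mathbb Z}\omega_0^2(\cdot+2\pi l)\Big)^{-1/2},\qquad q=\omega^2.$$
The $2\pi$-periodization of $q$ equals $1/(2\pi)$. So for a bounded, even, periodic function $h=\sum h_je^{\mathrm ijx}$,
$$(qh)^*(u)=\sum_jh_jq^*(u-j),\qquad(qh)^*(j)=h_j\quad(j\in\mathbb Z).\tag{13}$$
Using the Fejér kernel, define
$$h^0(x)=\eta_0+(1-\eta_0)\sum_{|j|\le J}\Big(1-\frac{|j|}{J+1}\Big)e^{\mathrm ijx}\ \ge\ \eta_0.$$
Fix $\eta_0>0$ small and $J$ large, so that $\int|x|\,q(x)h^0(x)\,dx\le1/8$.

Let $\sigma_j$, $j>J$, be independent uniform signs. Put $\sigma_{-j}=\sigma_j$, and $\sigma_j=1$ for $|j|\le J$. For $\eta\in(0,1]$, let
$$h^\sigma(x)=h^0(x)+2\eta\sum_{j>J}\sigma_jj^{-\alpha}\cos(jx)=:\sum_{j\in\mathbb Z}d_j\sigma_je^{\mathrm ijx},$$
where all $d_j$ are positive. The Salem–Zygmund inequality ([14], Chapter 6) gives, for independent uniform signs and real $x_j$,
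$$\mathbb E\Big\|\sum_{N<j\le2N}\pm x_j\cos(j\,\cdot)\Big\|_\infty\le C\Big(\log(2N)\sum_jx_j^2\Big)^{1/2}.\tag{14}$$
Summing over dyadic ranges and using $\alpha>1/2$, we get $\mathbb E\|h^\sigma-h^0\|_\infty\le C\eta$. Call $\sigma$ *admissible* if this norm is at most $\eta_0/2$. For small $\eta$, this has probability at least $7/8$.

For admissible $\sigma$, a sign $S$ and large odd $m$, take
$$f_\varepsilon=qh^\sigma,\qquad f_S(x)=q(x)\big(h^0(x)+2Sm^{-s}\cos(mx)\big).$$
Both are symmetric densities supported in $[-4,4]$, and both lie between $qh^0/2$ and $3qh^0/2$. Since $q^*$ is a Schwartz function, (13) gives (A1)–(A3) for large $A,B$. Since $|g(j)|=d_j$, (A4) holds for small $a$. Moreover,
$$\|f_+-f_-\|^2\ge cm^{-2s}.\tag{15}$$

*Step 2: a $\chi^2$ bound.* For $y\in\mathbb R^k$, put $\omega_y(x)=\omega(x)\prod_i\omega(y_i-x)$ and $Q_r(y)=(\omega_y^2)^*(r)$. For an array $z$ indexed by $(l,\mathbf j)\in\mathbb Z\times\mathbb Z^k$, define
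$$\mathcal Tz(y)=\sum_{l,\mathbf j}z_{l,\mathbf j}\,e^{\mathrm i\mathbf j\cdot y}Q_{l-\Sigma\mathbf j}(y),\qquad\Sigma\mathbf j=j_1+\dots+j_k.$$
We claim that
$$\int_{\{Q_0>0\}}\frac{|\mathcal Tz|^2}{Q_0}\le C\sum_{l,\mathbf j}|z_{l,\mathbf j}|^2\langle\Sigma\mathbf j-l\rangle^{-p}.\tag{16}$$
The supports and the derivatives of each order of $\omega_y$ are bounded uniformly in $y$. The convolution formula and the Cauchy–Schwarz inequality thus give
$$|Q_r(y)|\le\tfrac1\pi\|\omega_y^*\|\,\big\|\omega_y^*\mathbb 1_{\{|u|\ge|r|/2\}}\big\|\le C\,Q_0(y)^{1/2}\langle r\rangle^{-p/2-1}.$$
Write $\mathcal Tz=\sum_rQ_rU_r$, with $U_r(y)=\sum_{\mathbf j}z_{r+\Sigma\mathbf j,\mathbf j}e^{\mathrm i\mathbf j\cdot y}$. Then $|\mathcal Tz|^2/Q_0\le C\sum_r\langle r\rangle^{-p}|U_r|^2$. As $Q_0$ vanishes outside $[-8,8]^k$, Parseval's identity proves (16) for finite arrays. It extends to square summable arrays by continuity.

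Let $f=qF$ be a density, with $F\ge\eta_0/2$ a trigonometric polynomial, and let $f_\varepsilon=qh^\sigma$. Expanding $F$ and $h^\sigma$ in $\mathbb L^2$, we find that the density of $Y$ is
$$f_Y=\mathcal Tz\quad\text{with }z_{l,\mathbf j}=F_l\prod_id_{j_i}\sigma_{j_i},\qquad\text{and}\qquad f_Y\ge(\eta_0/2)^{k+1}Q_0.\tag{17}$$

*Step 3: comparison with random parities.* For a tuple $e$, put $\chi_e=S^\nu\prod_i\sigma_{j_i}$. If $\nu=0$ and all $|j_i|\le J$, then $\chi_e$ is constant and we set $\pi_e=0$. Otherwise let
$$\pi_e=C_2\,m^{-2s|\nu|}\langle r\rangle^{-p}\prod_id_{j_i}^2,$$
where $C_2$ is a large constant not depending on $\eta$. For small $\eta$ and large $m$, we have $\sum\pi_e\le C(\eta^2+m^{-2s})\le1$, and (10) holds. Let $Z$ consist of one draw $e$ together with $\chi_e$.

Consider any joint law of $S$ and an admissible $\sigma$, and put $\delta_e=\mathbb E[\chi_e\mid S]-\mathbb E\chi_e$. Let $I$ denote mutual information. We bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and use (16), (17) and the linearity of $\mathcal T$. For $C_2$ large enough, this gives
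$$I(S;Y)\le\frac12\sum_e\pi_e\,\mathbb E\delta_e^2\le\sum_e\pi_eI(S;\chi_e)=I(S;Z).$$
Here the finitely many frequencies $|l|\le J$ are absorbed in the terms with $\nu=0$, and the second inequality is Pinsker's.

Since the joint law was arbitrary, the inequality also holds conditionally on other observations which are independent given $(S,\sigma)$. By the chain rule, we may replace the observations one at a time, as in the tensorization used in [20]. For samples of size $n$ we obtain
$$I(S;Y^n)\le I(S;Z^n).\tag{18}$$

*Step 4: the second term of $\varrho_n$.* Let $m$ be the smallest odd integer above $C(n/\ell_n)^{1/(4\alpha)}$, with $C$ so large that Proposition 6.2 applies. Let $S$ be uniform and independent of $\sigma$.

First let $\sigma$ have its unconditioned law. If $\theta$ solves the draws, the map $(S,\sigma)\mapsto(-S,\theta\sigma)$ preserves the prior and all revealed parities. So the laws of $Z^n$ given $S=1$ and given $S=-1$ are at total variation distance at most $1/4$.

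Now condition $\sigma$ on being admissible. The distance becomes at most $1/4+2/8=1/2$. For a uniform binary input whose two conditional output laws are at distance $\Delta$, the mutual information lies between $\Delta^2/2$ and $\Delta\log2$. By (18), the laws of $Y^n$ given $S=\pm1$ are therefore at distance at most $\sqrt{\log2}<1$. Every test of $S$ has an error probability bounded away from zero, and (15) gives
$$\mathcal R_n\ge cm^{-2s}\ge c(\ell_n/n)^{s/(2\alpha)}.$$

*Step 5: the first term of $\varrho_n$.* Fix one admissible $\sigma$ and let $m=\lceil n^{1/(2s+2\alpha+1)}\rceil$. For small $\delta>0$ and signs $S_l$, consider
$$f(x)=q(x)\Big(h^0(x)+2\delta m^{-s-1/2}\sum_{m<l\le2m}S_l\cos(lx)\Big).$$
By (14), for at least half of the sign vectors, the perturbation of $h^0$ is uniformly $O(m^{-s}\sqrt{\log m})$. For large $n$ these vectors give densities, which satisfy (A1) by (13).

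A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ elements. We can thus select at least $e^{m/8}/2$ of these vectors with mutual distances at least $m/4$. The corresponding densities have squared distances at least $c\delta^2m^{-2s}$. By (16), (17) and (11), the Kullback–Leibler divergences between the sample laws are at most
$$Cn\delta^2m^{-2s-1}\sum_{m<l\le2m}v(l)\le C\delta^2m.$$
For small $\delta$, Fano's lemma ([21], Chapter 2) gives $\mathcal R_n\ge cn^{-2s/(2s+2\alpha+1)}$. Together with Step 4, this proves Theorem 3.1(ii). □
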